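\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rt}{\mathrm{root}}
\allowdisplaybreaks

\begin{document}
\title{TS-DBO: A Tangent Snapshot Algorithm with the Optimal Number of Evaluations of Each Derivative in Decentralized Bilevel Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Algorithms for decentralized bilevel optimization repeatedly evaluate five local derivatives: two upper-level gradients, and the lower-level gradient, Jacobian and Hessian. Snapshot methods skip some of these evaluations. We determine how many can be skipped. Consider $n$ agents, lower-level condition number $\kappa$ and unit Lipschitz constants. For small $\eps$, reaching $\|\nabla\Phi\|^2\le\eps$ takes $\Theta(\sqrt n\kappa/\eps)$ upper-level gradients in $x$, $\Theta(\sqrt n\kappa^2/\eps)$ upper-level gradients in $y$, $\Theta(\sqrt n\kappa^2/\eps)$ Jacobians, and $\Theta(\sqrt n\kappa^3/\eps)$ lower-level gradients and Hessians. Our general bounds are tight in every problem constant and have no logarithmic factors. One single-loop algorithm attains all four counts, and all but a vanishing fraction of its evaluations return only a vector. Each lower bound holds for randomized algorithms even when communication and all other derivatives are free. If the agents must evaluate together, $\sqrt n$ becomes $n$. Finally, when the lower-level third derivative is $\nu$-H\"older, the optimal number of lower-level evaluations falls to $\Theta(\eps^{-(2+\nu)/(2+2\nu)})$, while the upper-level counts are unchanged.
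\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{gents} in a learning network often have to tune a regularization weight, a data weight or a shared representation whose quality is known only after a model has been trained with it. Such tasks lead to the decentralized bilevel optimization (DBO) problem
\begin{equation}\label{DBO}
\min_{x\in\R^{d_x}}\Phi(x):=F(x,y^*(x)),\qquad y^*(x)=\mathop{\mathrm{argmin}}_{y\in\R^{d_y}}f(x,y),\qquad F=\frac1n\sum_{i=1}^nF_i,\quad f=\frac1n\sum_{i=1}^nf_i .
\end{equation}
Only agent $i$ can evaluate $F_i$ and $f_i$, and the agents communicate over a connected graph.

An iteration of a typical method for \eqref{DBO} asks every agent for $\nabla_1F_i$, $\nabla_2F_i$, $\nabla_2f_i$, $\nabla_{12}^2f_i$ and $\nabla_{22}^2f_i$. In the S$^3$LDBO algorithm of Yin et al.\ \cite{yin}, a coin shared by the network decides whether all five are evaluated or all five are skipped. This saves time in experiments and preserves the $\mathcal O(1/K)$ rate. However, the admissible stepsizes shrink with the evaluation probability, so the analysis does not show that any evaluation is saved. We answer the underlying question: \emph{how often does each derivative have to be evaluated?}

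\subsection{Related work}
In this subsection, $\eps$ bounds the squared hypergradient norm, all Lipschitz constants equal one, and $f$ is $1/\kappa$-strongly convex in $y$.

\paragraph{Bilevel optimization}
Since \cite{gw}, it has been common to count the different derivatives separately. For one agent, Ji et al.\ \cite{ji} use $\mathcal O(\kappa^3/\eps)$ upper-level gradients and Jacobian-vector products, and $\mathcal O(\kappa^{7/2}/\eps)$ Hessian-vector products. For the total number of gradients and products used by deterministic methods, Chen, Ji and Zhang \cite{cjz} give the bounds $\widetilde{\mathcal O}(\kappa^{7/2}/\eps)$ and $\Omega(\kappa^{5/2}/\eps)$. Under higher smoothness, and with second-order information on both levels, Yang et al.\ \cite{yang} need $\widetilde{\mathcal O}(\eps^{-3/4})$ iterations. They also reuse Hessians in the manner of \cite{lazy}. In single-level convex optimization, gradient sliding \cite{lan} charges each part of an objective only for its own regularity. We know of no counterpart with matching lower bounds for the derivatives in \eqref{DBO}.

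\paragraph{Decentralized and finite-sum bilevel optimization}
DBO was introduced in \cite{chm}. S$^3$LDBO combines the single-loop method of \cite{dong} with the snapshots of \cite{song}. When communication is ignored, \eqref{DBO} is a finite-sum problem, and variance reduction solves it with $\mathcal O(n+\sqrt n/\eps)$ evaluations for fixed $\kappa$ \cite{dagreou}. The lower bound of Peng et al.\ \cite{peng} shows that this dependence on $n$ and $\eps$ is optimal. Closest to our work, Zhou and Niu \cite{zn} obtain $\widetilde{\mathcal O}(n+\sqrt n\kappa^{7/2}/\eps)$ with gradients only, provided that every $f_i$ is strongly convex. They also prove a lower bound $\Omega(\sqrt n\kappa^2/\eps)$. In the present normalization, that is essentially our lower bound for $\nabla_2F_i$.

\subsection{Main results}
We use the constants of Assumption~\ref{A1}, with $\kappa=L_{f,1}/\sigma$ and $r_v=L_{F,0}/\sigma$, and write $\Delta$ for the initial gap. Table~\ref{tab} divides the derivatives into four families and gives each a constant $\Lambda_a$.

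\begin{table}[h]
\caption{The four families. The last column takes $L_{F,0}=L_{F,1}=L_{f,1}=L_{f,2}=\Delta=1$.}\label{tab}
\centering
\begin{tabular}{clll}
\toprule
Family $a$ & Derivatives & $\Lambda_a$ & Optimal number of evaluations\\
\midrule
1 & $\nabla_1F_i$ & $\kappa L_{F,1}$ & $\Theta(\sqrt n\,\kappa/\eps)$\\
2 & $\nabla_2F_i$ & $\kappa^2L_{F,1}$ & $\Theta(\sqrt n\,\kappa^2/\eps)$\\
3 & $\nabla_{12}^2f_i$ & $\kappa L_{f,2}r_v$ & $\Theta(\sqrt n\,\kappa^2/\eps)$\\
4 & $\nabla_2f_i$ and $\nabla_{22}^2f_i$ & $\kappa^2L_{f,2}r_v$ & $\Theta(\sqrt n\,\kappa^3/\eps)$\\
\bottomrule
\end{tabular}
\end{table}

\begin{itemize}
\item We propose TS-DBO, a tangent snapshot algorithm. For small $\eps$ it makes $\mathcal O(\sqrt n\Lambda_a\Delta/\eps)$ evaluations in family $a$, for all four families at once. Only the average $f$ has to be strongly convex. The four counts are below the bound of \cite{zn} by factors $\kappa^{5/2}$, $\kappa^{3/2}$, $\kappa^{3/2}$ and $\kappa^{1/2}$. The price is $\mathcal O(\eps^{-3/4})$ snapshots at which matrices are formed.
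\item We prove that every randomized algorithm needs $\Omega(\sqrt n\Lambda_a\Delta/\eps)$ evaluations in family $a$, even if the other families are free and whole matrices are returned. For algorithms whose agents evaluate together, the optimal count is $\Theta(n\Lambda_a\Delta/\eps)$.
\item Under the assumptions of \cite{yin}, skipping therefore cannot improve the order $1/\eps$ in any family. We show that any H\"older continuity of $\nabla^3f_i$ does improve it for the lower level, and we find the exact exponent.
\end{itemize}

The algorithm rests on one observation. Near a snapshot, the hypergradient agrees to second order with a sum of four explicit terms, one per family, and these can be refreshed on separate schedules. The main difficulty is in the lower bounds for families 3 and 4. A Lipschitz Hessian lets $f$ carry a rapidly varying function only if that function has small amplitude, whereas the usual hard chains \cite{carmon} accumulate a large one. We construct a chain that records its progress in a binary counter, in which each digit varies on its own length scale.

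\subsection{Organization}
Section~\ref{sec:pre} fixes the assumptions and the cost model. Section~\ref{sec:alg} develops TS-DBO and states the theorems. Section~\ref{sec:cons} applies them to snapshot methods, and Section~\ref{sec:end} concludes. The theorems are proved in the Appendix.

\section{Preliminaries}\label{sec:pre}
Subscripts $1$ and $2$ indicate differentiation in the upper- and lower-level variables. Vectors carry the Euclidean norm, and matrices and tensors carry the operator norm. For $w=(x,y)$, let
\[
H(w)=\nabla^2_{22}f(w),\qquad J(w)=\nabla_{12}^2f(w)\in\R^{d_x\times d_y},\qquad P(w)=-H(w)^{-1}J(w)^\top .
\]
The first assumption is that of \cite{yin}, read in the operator norm. It places no bound on the heterogeneity of the agents.

\begin{assumption}\label{A1}
The following hold with positive constants.
\begin{enumerate}
\item $f(x,\cdot)$ is $\sigma$-strongly convex for every $x$.
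\item Each $\nabla F_i$ is $L_{F,1}$-Lipschitz, and $\|\nabla_2F(x,y^*(x))\|\le L_{F,0}$ for every $x$.
\item Each $f_i$ is twice differentiable, $\nabla f_i$ is $L_{f,1}$-Lipschitz, and $\nabla^2_{12}f_i$ and $\nabla^2_{22}f_i$ are $L_{f,2}$-Lipschitz.
\end{enumerate}
\end{assumption}

\begin{assumption}[Initialization]\label{A2}
$\Phi(0)-\inf\Phi\le\Delta$ and $\|y^*(0)\|\le1$.
\end{assumption}

An \emph{evaluation} returns one derivative of one agent's function at one point. An \emph{algorithm} knows the constants and may use randomness. It chooses each evaluation, and its output $\hat x$, as an arbitrary measurable function of all earlier answers in the network. We require only that it stop after $N$ evaluations in total, where $N$ is arbitrary but independent of the dimensions. It is \emph{synchronous} if its evaluations come in \emph{calls}, in which all $n$ agents evaluate the same derivative at points fixed before the call. S$^3$LDBO is synchronous.

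The two members of family 4 must be counted together. A Hessian-vector product can be replaced by a difference of gradients, and conversely TS-DBO uses only $o(1/\eps)$ lower-level gradients.

The next fact is standard in lower bounds for randomized algorithms; see \cite{ws,carmon}.

\begin{lemma}\label{proj}
Let $u$ be uniform on the unit sphere of $\R^D$. Suppose that $z_1,\dots,z_k$, with $k\le D$, are chosen in turn, each as a function of the earlier inner products $\langle u,z_i\rangle$. Then the projection of $u$ onto their span has expected squared norm at most $k/D$.
\end{lemma}
\begin{proof}
Orthonormalize the vectors, inserting a new direction whenever one is dependent on its predecessors. Given the coefficients seen so far, the rest of $u$ is uniform on a sphere in the orthogonal complement. Hence the $k$ coefficients have the law of the first $k$ coordinates of $u$.
\end{proof}

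\section{Our TS-DBO Algorithm}\label{sec:alg}

\subsection{Algorithm development}
Write $w^*(x)=(x,y^*(x))$. The derivative of $y^*$ is $P(w^*(x))$, and $P^\top H=-J$. Therefore, for \emph{every} vector $v$,
\begin{equation}\label{hg}
\nabla\Phi(x)=\big[\nabla_1F-Jv+P^\top(\nabla_2F-Hv)\big](w^*(x)).
\end{equation}
The methods of \cite{dong,yin} omit the term $P^\top(\nabla_2F-Hv)$. They must then keep $v$ close to $v^*(x)=[H^{-1}\nabla_2F](w^*(x))$, which ties all five derivatives to one schedule. We keep this term. Errors in $v$ and in $P$ then enter only through their product, so both can be frozen for a long time.

A \emph{snapshot} consists of a point $\bar w=(\bar x,\bar y)$ near $w^*(\bar x)$, together with $\bar P=P(\bar w)$ and $\bar v=H(\bar w)^{-1}\nabla_2F(\bar w)$. It defines the tangent map $\hat w(x)=(x,\ \bar y+\bar P(x-\bar x))$ and the fields
\begin{equation}\label{fields}
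\begin{aligned}
G_{1,i}(x)&=\nabla_1F_i(\hat w(x)), & G_{2,i}(x)&=\bar P^\top\nabla_2F_i(\hat w(x)),\\
G_{3,i}(x)&=-\nabla^2_{12}f_i(\hat w(x))\bar v,\qquad & G_{4,i}(x)&=-\bar P^\top\nabla^2_{22}f_i(\hat w(x))\bar v .
\end{aligned}
\end{equation}
Let $G_a=\frac1n\sum_iG_{a,i}$ and $G=\sum_aG_a$. We show that $G$ approximates $\nabla\Phi$ to second order near $\bar x$, and that $G_{a,i}$ is $4\Lambda_a$-Lipschitz. Family $a$ can therefore be refreshed with a period proportional to $1/\Lambda_a$.

The field $G$ is the gradient of a Lagrangian restricted to linearized constraints, an idea that goes back to \cite{robinson}. Linearized lower-level responses are also used in hyperparameter optimization \cite{bae}. We estimate each $G_a$ by the recursion of \cite{sarah,spider} and take normalized steps as in \cite{spider}.

Put $L_1=L_{F,1}+L_{f,2}r_v$, $\gamma=L_{f,2}/\sigma$ and $\Lambda=\kappa^2L_1=\Lambda_2+\Lambda_4$. The parameters are
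\begin{equation}\label{par}
\zeta=\frac{\sqrt\eps}{600},\quad \alpha=\frac\zeta\Lambda,\quad \eta=\kappa\alpha,\quad R=\frac1\kappa\sqrt{\frac\eta\gamma},\quad M=\Big\lfloor\frac R\alpha\Big\rfloor,\quad \tau_a=\Big\lfloor\frac\Lambda{\Lambda_a}\Big\rfloor,\quad K=\Big\lceil\frac{\Delta}{\alpha\zeta}\Big\rceil .
\end{equation}

\begin{algorithm}[h]
\caption{A Tangent Snapshot Algorithm for DBO (TS-DBO)}\label{alg}
\begin{algorithmic}[1]
\REQUIRE A batch size $b$ and the parameters \eqref{par}. Set $x^0=0$. Obtain $y^0$ from $0$ by $\lceil\kappa\log(1+1/\eta)\rceil$ gradient steps on $f(0,\cdot)$ with stepsize $1/L_{f,1}$.
\FOR{$k=0,\dots,K-1$}
\STATE $j=k\bmod M$.
\IF{$j=0$}
\STATE \# Snapshot.
\STATE Let $(\bar x,y)=\hat w(x^k)$, using the previous snapshot, or $(\bar x,y)=(0,y^0)$ if $k=0$.
\STATE Set $\bar y=y-H(\bar x,y)^{-1}\nabla_2f(\bar x,y)$, and compute $\bar P$ and $\bar v$ at $(\bar x,\bar y)$.
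\ENDIF
\FOR{$a=1,\dots,4$}
\IF{$b\tau_a$ divides $j$}
\STATE $g_a\leftarrow G_a(x^k)$.
\ELSIF{$\tau_a$ divides $j$}
\STATE Draw agents $i_1,\dots,i_b$ independently and uniformly.
\STATE $g_a\leftarrow g_a+\frac1b\sum_{l=1}^b\big(G_{a,i_l}(x^k)-G_{a,i_l}(x^{k-\tau_a})\big)$.
\ELSE
\STATE \# Family $a$ is skipped and $g_a$ is kept.
\ENDIF
\ENDFOR
\STATE $g^k=\sum_ag_a$ and $x^{k+1}=x^k-\alpha g^k/\|g^k\|$, with no move if $g^k=0$.
\ENDFOR
\ENSURE $\hat x$ drawn uniformly from $x^0,\dots,x^{K-1}$.
\end{algorithmic}
\end{algorithm}

Averages are collected and broadcast along a breadth-first spanning tree, so all agents hold the same iterate. The number of communication rounds per iteration is proportional to the diameter of the graph. Between snapshots, only vectors are evaluated and sent.

\subsection{Convergence results}
\begin{definition}
An algorithm is \emph{$\eps$-accurate} if $\mathrm{Prob}\{\|\nabla\Phi(\hat x)\|^2\le\eps\}\ge2/3$ on every instance, of any dimension, that satisfies Assumptions~\ref{A1} and~\ref{A2}.
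\end{definition}

By Markov's inequality, the guarantee $\mathbb E\|\nabla\Phi(\hat x)\|^2\le\eps/3$ implies $\eps$-accuracy. Our lower bounds thus apply to the criterion of \cite{yin}. Remark~\ref{sure} shows that the upper bounds apply to it as well.

\begin{theorem}[\textbf{Simultaneous upper bounds}]\label{upper}
Let $\eps\le L_{F,0}^2$ and
\[
T_\eps=1+\Delta\sqrt{\kappa\gamma\Lambda}\;\eps^{-3/4}+\kappa\log\big(2+\kappa L_1/\sqrt\eps\big).
\]
Algorithm~\ref{alg} is $\eps$-accurate and takes $\mathcal O(T_\eps)$ snapshots. For every $a\in\{1,2,3,4\}$:
\begin{enumerate}
\item with $b=\lceil\sqrt n\rceil$, it makes $\mathcal O(\sqrt n\Lambda_a\Delta/\eps+nT_\eps)$ evaluations in family $a$;
\item with $b=1$, it is synchronous and makes $\mathcal O(\Lambda_a\Delta/\eps+T_\eps)$ calls in family $a$.
\end{enumerate}
All hidden constants are absolute.
\end{theorem}

\begin{theorem}[\textbf{Separate lower bounds}]\label{lower}
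There is an absolute constant $c>0$ with the following property. Fix $n$, $\Delta$ and the constants of Assumption~\ref{A1}, with $\kappa\ge6$. There is $\eps_0>0$, depending only on these, such that for all $\eps\le\eps_0$ and every $a\in\{1,2,3,4\}$:
\begin{enumerate}
\item every $\eps$-accurate algorithm makes, on some instance, at least $c\sqrt n\Lambda_a\Delta/\eps$ evaluations in family $a$ in expectation;
\item every synchronous $\eps$-accurate algorithm makes, on some instance, at least $c\Lambda_a\Delta/\eps$ calls in family $a$ in expectation.
\end{enumerate}
This remains true if function values are free and $\nabla_1f_i$ is offered as a member of family 3. In the hard instances, every $f_i$ is $\sigma$-strongly convex in the lower-level variable, and its full Hessian is $L_{f,2}$-Lipschitz.
\end{theorem}

Since $T_\eps=o(1/\eps)$, the two theorems match up to absolute constants for all small $\eps$. In the normalization of Table~\ref{tab}, the term $nT_\eps$ is absorbed once $\eps\le(n\kappa)^{-2}$ for families 2--4, and once $\eps\le n^{-2}\kappa^{-6}$ for family 1.

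\begin{theorem}[\textbf{Smoother lower levels}]\label{holder}
Fix the parameters as in Theorem~\ref{lower}, together with $\nu\in(0,1]$ and $L_{f,3}>0$. Restrict to instances in which each $\nabla^3f_i$ is $\nu$-H\"older with constant $L_{f,3}$. Let a lower-level evaluation return the gradient and Hessian of $f_i$ in all variables. As $\eps\to0$, the optimal number of lower-level evaluations is
\[
\Theta\big(\eps^{-\frac{2+\nu}{2+2\nu}}\big).
\]
It is attained together with the counts $\mathcal O(\sqrt n\Lambda_a\Delta/\eps)$ for $a=1,2$, which remain optimal.
\end{theorem}

\section{Consequences for snapshot methods}\label{sec:cons}
Throughout this section, $\kappa\ge6$ and $\eps$ is small.

\subsection{Optimal evaluation cost}
Suppose that an evaluation in family $a$ has price $c_a>0$. A sum of four terms is at most four times the largest. Theorems~\ref{upper} and~\ref{lower} therefore show that the least worst-case evaluation cost is
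\[
\Theta\Big(\frac{\sqrt n\,\Delta}{\eps}\sum_{a=1}^4c_a\Lambda_a\Big).
\]
TS-DBO attains this cost without knowing the prices. It refreshes the Hessian term in a fraction of the iterations of order $L_{f,2}r_v/(L_{F,1}+L_{f,2}r_v)$, and the Jacobian term about $\kappa$ times less often.

\subsection{The cost of one shared coin}
Each snapshot of S$^3$LDBO evaluates all five derivatives at all agents. Apply Theorem~\ref{lower}(2) to families 2 and 4. For every choice of coin probability and stepsizes, the method needs $\Omega(\Lambda\Delta/\eps)$ snapshots in the worst case. It thus exceeds the optimal count of family $a$ by a factor $\Omega(\sqrt n\Lambda/\Lambda_a)$. The factor $\sqrt n$ comes from sharing the coin among agents, and the factor $\Lambda/\Lambda_a$ from sharing it among derivatives.

\section{Concluding remarks}\label{sec:end}
We have determined, up to absolute constants, how many evaluations of each family of derivatives DBO requires, and shown that one algorithm meets all four requirements. The bounds match in the high-accuracy regime, and the lower bounds use instances of large dimension. TS-DBO forms and communicates matrices at its snapshots. We do not claim that its memory, arithmetic or communication is optimal, and we have not tested it numerically. The separate counts for methods that never form a matrix are not determined here.

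\appendices
\section{Complete proofs of the complexity results}

\subsection{Notation, constants, and roadmap}
We write $X\lesssim Y$ if $X\le CY$ for an absolute constant $C$. For $\eps\le L_{F,0}^2$, the parameters \eqref{par} satisfy
\begin{equation}\label{rel}
\kappa L_1\eta=\Lambda\alpha=\zeta,\qquad \kappa^2\gamma R^2=\eta,\qquad L_1\eta\le\frac{L_{F,0}}{600},\qquad \gamma\eta\le\frac1{600},\qquad \eta\le\kappa R .
\end{equation}
The fourth relation follows from the third, because $\gamma L_{F,0}\le L_1$. The fifth follows from $\eta/(\kappa R)=\sqrt{\gamma\eta}$. In particular $\alpha\le R$, so $M\ge1$.

\paragraph{Roadmap of the proof}
Lemmas~\ref{reg} and~\ref{tangent} bound the error of the tangent model and give Theorem~\ref{upper}. For the lower bounds, Lemma~\ref{counter} shows that our counter has no nearly stationary point until its last digit is set. Lemma~\ref{pieces} splits the counter into pieces, one for each length scale. Lemma~\ref{embed} places the pieces in a bilevel problem, and Lemma~\ref{info} shows that only one chosen family can advance the counter.

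\subsection{Some lemmas for the tangent model}
\begin{lemma}\label{reg}
We have $\|P(w)\|\le\kappa$. The maps $P$, $w^*$ and $\nabla\Phi$ are Lipschitz with constants $2\kappa\gamma$, $2\kappa$ and $4\Lambda$, respectively.
\end{lemma}
\begin{proof}
The bounds $\|H^{-1}\|\le1/\sigma$ and $\|J\|\le L_{f,1}$ give $\|P\|\le\kappa$, and hence the claim for $w^*$. Mark values at a second point by primes. The identity
\[
P-P'=-H^{-1}\big[(J-J')^\top+(H-H')P'\big]
\]
gives the claim for $P$. Now use \eqref{hg} at $x$ and at $x'$ with $v=v^*(x')$, whose norm is at most $r_v$. The maps $\nabla_1F-Jv$ and $\nabla_2F-Hv$ are $L_1$-Lipschitz, and the second vanishes at $w^*(x')$. Thus $\|\nabla\Phi(x)-\nabla\Phi(x')\|\le(1+\kappa)L_1\cdot2\kappa\|x-x'\|$.
\end{proof}

\begin{lemma}\label{tangent}
Suppose that a snapshot satisfies $\|\bar y-y^*(\bar x)\|\le\eta$. Then each $G_{a,i}$ is $4\Lambda_a$-Lipschitz. Moreover, for $\|x-\bar x\|\le R$,
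\[
\|\hat w(x)-w^*(x)\|\le7\eta\qquad\text{and}\qquad\|G(x)-\nabla\Phi(x)\|\le64\zeta .
\]
\end{lemma}
\begin{proof}
The map $\nabla_2F-Hv^*(\bar x)$ is $L_1$-Lipschitz and vanishes at $w^*(\bar x)$. Its value at $\bar w$ is $H(\bar w)(\bar v-v^*(\bar x))$. Hence $\|\bar v\|\le r_v+L_1\eta/\sigma\le2r_v$. Since $\hat w$ is $2\kappa$-Lipschitz and $\|\bar P\|\le\kappa$, the first claim follows from \eqref{fields}.

For $\|x-\bar x\|\le R$, Lemma~\ref{reg} and \eqref{rel} give
\begin{equation}\label{near}
\|w^*(x)-\bar w\|\le2\kappa R+\eta\le3\kappa R,\qquad \|P(w^*(x))-\bar P\|\le6\kappa^2\gamma R .
\end{equation}
Integrating the derivative of $y^*$ from $\bar x$ to $x$ yields $\|\hat w(x)-w^*(x)\|\le\eta+6\kappa^2\gamma R^2=7\eta$.

Let $D_1=\nabla_1F-J\bar v$ and $D_2=\nabla_2F-H\bar v$. Both are $2L_1$-Lipschitz, and $D_2(\bar w)=0$. By \eqref{hg} with $v=\bar v$,
\[
G(x)-\nabla\Phi(x)=D_1(\hat w)-D_1(w^*)+\bar P^\top\big(D_2(\hat w)-D_2(w^*)\big)+\big(\bar P-P(w^*)\big)^\top D_2(w^*).
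\]
By \eqref{near}, its norm is at most $2\kappa\cdot2L_1\cdot7\eta+6\kappa^2\gamma R\cdot2L_1\cdot3\kappa R=64\kappa L_1\eta=64\zeta$.
\end{proof}

\subsection{Proof of Theorem~\ref{upper}}
\begin{proof}
We first check that every snapshot satisfies the hypothesis of Lemma~\ref{tangent}. Each initial gradient step contracts the distance to $y^*(0)$ by the factor $1-1/\kappa$, so $\|y^0-y^*(0)\|\le\eta$. Between snapshots, $x$ moves by at most $M\alpha\le R$. By induction and Lemma~\ref{tangent}, every Newton step therefore starts within $7\eta$ of $y^*(\bar x)$. It ends within $\frac\gamma2(7\eta)^2\le\eta$ of that point.

Over $\tau_a$ iterations, each $G_{a,i}$ changes by at most $4\Lambda_a\tau_a\alpha\le4\zeta$. Just after a refresh, the error of $g_a$ is a sum of fewer than $b$ martingale differences, each with second moment at most $(4\zeta)^2/b$. Waiting for the next refresh adds at most $4\zeta$. Thus $\mathbb E\|g_a-G_a(x^k)\|\le8\zeta$, and
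\begin{equation}\label{err}
\mathbb E\|g^k-\nabla\Phi(x^k)\|\le32\zeta+64\zeta=96\zeta .
\end{equation}
For $g\ne0$ we have $\langle\nabla\Phi,g\rangle/\|g\|\ge\|\nabla\Phi\|-2\|g-\nabla\Phi\|$. Lemma~\ref{reg} then gives
\[
\Phi(x^{k+1})\le\Phi(x^k)-\alpha\|\nabla\Phi(x^k)\|+2\alpha\|g^k-\nabla\Phi(x^k)\|+2\Lambda\alpha^2,
\]
which also holds when $g^k=0$. Summing over $k$,
\begin{equation}\label{mean}
\mathbb E\|\nabla\Phi(\hat x)\|\le\frac\Delta{\alpha K}+194\zeta\le195\zeta<\frac{\sqrt\eps}3 .
\end{equation}
Markov's inequality proves $\eps$-accuracy.

Since $M\ge R/(2\alpha)$ and $R=\sqrt{\zeta/(\kappa\gamma\Lambda)}$, the number of snapshots is $\lceil K/M\rceil\le3+2\Delta/(\zeta R)\lesssim T_\eps$. The initialization, the snapshots and the refreshes with $j=0$ use $\mathcal O(T_\eps)$ calls. The other refreshes of family $a$ number at most $K/\tau_a\le2+2\Lambda_a\Delta/\zeta^2$, and at most $K/(b\tau_a)$ of them involve all agents. They use at most $(2b+n/b)K/\tau_a$ evaluations. Both counts follow.
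\end{proof}

\begin{remark}\label{sure}
Compute $G(\hat x)$ exactly, using the snapshot to which $\hat x$ belongs, and restart unless $\|G(\hat x)\|\le536\zeta$. By Lemma~\ref{tangent}, an accepted point always satisfies $\|\nabla\Phi(\hat x)\|^2\le\eps$. By \eqref{mean}, a run is accepted with probability at least $1-195/472>1/2$. The bounds of Theorem~\ref{upper} then hold in expectation.
\end{remark}

\subsection{Some lemmas for the lower bounds}
Gated chains with hidden directions come from \cite{carmon}. Normalizing each block radially and spreading each direction over the agents come from \cite{peng}. Amplification through a linear lower-level solution is used in \cite{cjz,zn}, and a scalar lower-level variable carries a chain in \cite{kwon}. We add the counter, its decomposition by scales, and the confinement of information to one family.

\paragraph{The counter}
Take a complete binary tree of height $h\ge1$. A node $t$ has level $\ell(t)$, with leaves at level $0$, and its left and right children are $t'$ and $t''$. Nodes are ordered in post-order: the subtree of $t'$, then the subtree of $t''$, then $t$. The root forms one \emph{group}. At every lower level, the left children form one group and the right children form another.

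Fix integers $m,D\ge1$, and let $d=(2^{h+1}-1)mD$. Give each pair $(t,j)$ with $1\le j\le m$ its own $D$ coordinates of $\R^d$, and let $u_{t,j}$ be a unit vector supported on them. We call $u_{t,j}$ a \emph{share}, and set $\theta_t=m^{-1/2}\sum_ju_{t,j}$. For a group $\beta$, let $\xi_\beta$ be the part of $\xi\in\R^d$ on the coordinates of its nodes. Define
\[
s_\ell=\frac{2^\ell}{(\ell+1)^2},\qquad S_\ell(\xi)=\sqrt{s_\ell^2+\|\xi\|^2},\qquad \rho_t(\xi)=\frac{\xi_\beta}{S_{\ell(t)}(\xi_\beta)}\quad(t\in\beta).
\]
We will use
\begin{equation}\label{scales}
s_\ell\ge\tfrac49,\qquad \tfrac12\le\frac{s_{\ell+1}}{s_\ell}\le2,\qquad s_{\ell+k}\ge s_\ell s_k,\qquad \sum_{\ell\ge0}\frac1{s_\ell}<\infty,\qquad\sum_{\ell\ge0}\frac{2^\ell}{s_\ell^2}<\infty .
\end{equation}

Fix smooth nondecreasing functions $\psi_0,\psi_1:\R\to[0,1]$. The first vanishes on $(-\infty,0.75]$ and has $\psi_0'\ge1$ on $[0.8,0.9]$. The second vanishes on $(-\infty,0.8]$ and equals $1$ on $[0.9,\infty)$. Put
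\[
q_t=\langle\theta_t,\rho_t(\xi)\rangle\in(-1,1),\qquad p_t=\psi_1(q_t).
\]
The value $p_t=1$ means that node $t$ is complete. Define weights by
\[
\pi_{\rt}=1,\qquad\pi_{t'}=\pi_t(1-p_t),\qquad\pi_{t''}=\pi_t(1-p_t)p_{t'} .
\]
Thus a complete node switches off its own subtree, and a complete left child switches on its sibling. Let $\overline W_0=2$ and $\overline W_\ell=2(\overline W_{\ell-1}+s_{\ell-1})+2s_\ell$. Then
\[
\overline W_\ell+s_\ell=3\cdot2^\ell\sum_{k\le\ell}(k+1)^{-2}\le5\cdot2^\ell .
\]
For a node $t$ of level $\ell$, set
\begin{equation}\label{ct}
c_t=\overline W_\ell\,p_t+s_\ell\psi_0(q_t)+s_\ell(1-p_t)\,p_{t'}p_{t''}\,(1+q_t),
\end{equation}
where $p_{t'}p_{t''}$ is read as $1$ for a leaf. We call the last summand the \emph{push} of $t$. With $\lambda=1/100$, the counter is
\[
V(\xi)=U(\xi)-\lambda\sum_\beta S_{\ell(\beta)}(\xi_\beta),\qquad U=\sum_t\pi_tc_t .
\]

\begin{lemma}\label{counter}
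We have $\sup V-V(0)\le5\cdot2^h$. If $q_{\rt}(\xi)\le0.9$, then $\|\nabla V(\xi)\|\ge1/200$.
\end{lemma}
\begin{proof}
The sum $U$ equals $U_{\rt}$ in the recursion
\[
U_t=s_\ell\psi_0(q_t)+p_t\overline W_\ell+(1-p_t)W_t,\qquad W_t=U_{t'}+p_{t'}U_{t''}+s_\ell p_{t'}p_{t''}(1+q_t),
\]
where $\ell=\ell(t)$ and $W_t=1+q_t$ at a leaf. Treat the $p_t\in[0,1]$ as independent variables for the moment. By induction, $0\le W_t\le\overline W_\ell$ and $0\le U_t\le\overline W_\ell+s_\ell$. This proves the first claim, since each $S_\ell$ is smallest at $0$. It also shows that $U$ is nondecreasing in every $p_t$. After substituting $p_t=\psi_1(q_t)$, we get
\begin{equation}\label{slope}
\frac{\partial U}{\partial q_t}\ge s_\ell\,\pi_t\big[\psi_0'(q_t)+(1-p_t)p_{t'}p_{t''}\big].
\end{equation}
Every summand of $U$ that involves $q_t$ contains the factor $\pi_t$, and $\pi_t$ does not involve $q_t$. Hence $\partial U/\partial q_t=0$ when $\pi_t=0$.

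Suppose now that $q_{\rt}\le0.9$ and $\|\nabla V(\xi)\|<1/200$. Call $t$ \emph{active} if $\pi_t=1$ and all other nodes in its group have weight $0$. We claim that
\begin{equation}\label{claim}
\text{no active node has both }q_t\le0.9\text{ and }\partial U/\partial q_t\ge s_{\ell(t)} .
\end{equation}
Suppose that $t\in\beta$ is such a node, and drop the index $t$. The part of $\nabla V$ in group $\beta$ is
\[
g=\Gamma(\theta-q\rho)-\lambda\rho,\qquad \Gamma=\frac{\partial U/\partial q}{S_\ell(\xi_\beta)}\ge\frac{s_\ell}{S_\ell(\xi_\beta)}=\sqrt{1-\|\rho\|^2}.
\]
If $\Gamma\ge0.1$, then $\langle g,\theta\rangle=\Gamma(1-q^2)-\lambda q$. This is at least $0.01$ when $|q|\le0.9$, and at least $0.009$ when $q<-0.9$. If $\Gamma<0.1$, then
\[
\langle g,\rho\rangle=\Gamma q(1-\|\rho\|^2)-\lambda\|\rho\|^2\le\Gamma^3-\lambda(1-\Gamma^2)\le-0.0089 .
\]
Both cases contradict $\|g\|<1/200$, which proves \eqref{claim}.

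By \eqref{slope} and \eqref{claim}, an active node has $q_t\notin[0.8,0.9]$, so $p_t\in\{0,1\}$. Call $t$ \emph{open} if it is active, $p_t=0$, and $\pi_r(1-p_r)=0$ for every other node $r$ of its level. The root is open.

Let $t$ be an open internal node. At the level below, only $t'$ and $t''$ can have nonzero weight, so $t'$ is active. If $p_{t'}=0$, then $t'$ is open. If $p_{t'}=1$, then $t''$ is active. In that case $p_{t''}=1$ would contradict \eqref{slope} and \eqref{claim} at $t$, so $t''$ is open. Descending in this way, we reach an open leaf. There \eqref{slope} contradicts \eqref{claim}.
\end{proof}

\paragraph{Distributing the counter}
Let $\hat\kappa=\kappa/4$ and $x,y\in\R^d$. We use two variants, each with a variable $w$, a number $\chi$ and linear maps $E,E'$:
\begin{align*}
\text{Variant X:}&\quad w=(x,y),\quad\chi=\sqrt{1+\hat\kappa^2},\quad E\xi=(\xi,\hat\kappa\xi)/\chi,\quad E'\xi=(\chi\xi,0);\\
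\text{Variant Y:}&\quad w=y,\quad\chi=\hat\kappa,\quad E\xi=E'\xi=\xi .
\end{align*}
In both variants, $E$ is an isometry, $E^\top E'=I$, and $w=\chi Ex$ when $y=\hat\kappa x$. Put $B=\sqrt m\,\|E'\|\ge1$.

Define $\rho_t(w)$ by the same formula as before, with $w_\beta=(x_\beta,y_\beta)$ in variant X. Set
\[
q_t(w)=\langle E\theta_t,\rho_t(w)\rangle,\qquad \tilde q_{t,j}(w)=\sqrt m\,\langle E'u_{t,j},\rho_t(w)\rangle .
\]
Define $p_t$ and $\pi_t$ from these $q_t$. Let $c_{t,j}$ be \eqref{ct} with the final factor $1+q_t$ replaced by $1+\tilde q_{t,j}$. The pieces are
\[
e_{\ell,j}=\sum_{\ell(t)=\ell}\pi_tc_{t,j}-\lambda\sum_{\ell(\beta)\le\ell}(S_\ell-S_{\ell+1})(w_\beta)\quad(0\le\ell\le h),\qquad e_{h+1,j}=-\lambda\sum_\beta S_{h+1}(w_\beta).
\]
Let $e_\ell=\frac1m\sum_je_{\ell,j}$ and $\widetilde V=\sum_{\ell=0}^{h+1}e_\ell$. At $w=E\xi$, the average of $\tilde q_{t,j}$ over $j$ is $q_t$. The terms in $S_\ell$ telescope, so
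\begin{equation}\label{restrict}
\widetilde V(E\xi)=V(\xi).
\end{equation}

\begin{lemma}\label{pieces}
For $0\le k\le4$ and $0\le\ell\le h+1$, except when $(k,\ell)=(0,h+1)$, we have everywhere
\[
\|\nabla^ke_{\ell,j}\|\lesssim B\,2^\ell s_\ell^{-k}.
\]
\end{lemma}
\begin{proof}
The derivatives of $\sqrt{1+\|\cdot\|^2}$ of orders $1$ to $5$ are bounded independently of the dimension. Scaling gives $\|\nabla^kS_\ell\|\lesssim s_\ell^{1-k}$ for $1\le k\le5$. Also $|S_\ell-S_{\ell+1}|\le s_\ell$. There are at most $2(\ell+1)$ groups of level at most $\ell$, and $(\ell+1)s_\ell\le2^\ell$. This handles the terms containing $\lambda$.

For the remaining sum, fix $\ell\le h$ and a point $w$, and put
\[
|g|_\ell=\sum_{k=0}^4\frac{s_\ell^k}{k!}\|\nabla^kg(w)\| .
\]
Leibniz's rule gives $|g\tilde g|_\ell\le|g|_\ell|\tilde g|_\ell$. Since $\rho_t=\nabla S_{\ell(t)}(w_\beta)$, the $k$th derivatives of $p_t$ and $\psi_0(q_t)$ are $\lesssim s_{\ell(t)}^{-k}$, and those of $\tilde q_{t,j}$ are $\lesssim Bs_{\ell(t)}^{-k}$. Hence $|c_{t,j}|_\ell\lesssim B2^\ell$ when $\ell(t)=\ell$. This settles the case $\ell=h$.

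For $\ell<h$, the sum equals $(1-p_{\rt})Z_{\rt}$, where
\[
Z_t=\begin{cases}c_{t',j}+p_{t'}c_{t'',j},&\ell(t)=\ell+1,\\ (1-p_{t'})Z_{t'}+p_{t'}(1-p_{t''})Z_{t''},&\ell(t)\ge\ell+2.\end{cases}
\]
In the first case, $|Z_t|_\ell\lesssim B2^\ell$. In the second case, the two coefficients are nonnegative and sum to at most $1$. If the children have level $\ell+i$, then \eqref{scales} gives
\[
|1-p_{t'}|_\ell+|p_{t'}(1-p_{t''})|_\ell\le1+C/s_i .
\]
The product $\prod_{i\ge1}(1+C/s_i)$ converges, and $|1-p_{\rt}|_\ell\lesssim1$. The bound follows.
\end{proof}

\paragraph{The bilevel instance}
We take either $m=n$, and give agent $i$ the index $j=i$, or $m=1$, and give every agent the index $j=1$. Fix a smooth compactly supported function $\phi$ with $\phi(z)=z$ on $[-1,1]$. Fix also an integer $h_0\ge0$. Pieces of level below $h_0$ will go into $f_i$, and the others into $F_i$. For a length $\mu>0$, put
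\begin{equation}\label{scal}
A=\frac{800\mu\sqrt\eps}{\chi},\qquad\vartheta=\frac{2A}{\mu L_{F,0}},\qquad h=\Big\lfloor\log_2\frac\Delta{10A}\Big\rfloor .
\end{equation}
The lower-level variable is $(y,z)\in\R^d\times\R$, and
\begin{align*}
\Xi_j(w,z)&=\sum_{\ell<h_0}s_\ell\,\phi(z/s_\ell)\,e_{\ell,j}(w),\\
f_i(x,y,z)&=\sigma(\|y\|^2+z^2)-2\sigma\hat\kappa\langle x,y\rangle-2\sigma\vartheta\mu^2\,\Xi_j(w/\mu,z/\mu),\\
F_i(x,y,z)&=-\tfrac12L_{F,0}\,z-A\sum_{\ell=h_0}^{h+1}e_{\ell,j}(w/\mu).
\end{align*}

\begin{lemma}\label{embed}
Fix $n$, $\Delta$, $h_0$, a number $c_0>0$, and the constants of Assumption~\ref{A1} with $\kappa\ge6$. Let $c_0\sqrt\eps\le\mu\le1$. For all sufficiently small $\eps$, uniformly in $D$ and in the shares, the following hold.
\begin{enumerate}
\item Each $f_i$ is $\sigma$-strongly convex in $(y,z)$ and has an $L_{f,1}$-Lipschitz gradient. Moreover $\|\nabla_2F_i\|\le L_{F,0}$, and Assumption~\ref{A2} holds.
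\item With absolute hidden constants,
\[
\|\nabla^2F_i\|\lesssim\frac{BA}{\mu^2}\sum_{\ell\ge h_0}\frac{2^\ell}{s_\ell^2},\qquad \|\nabla^kf_i\|\lesssim\frac{BA}{r_v\mu^{k-1}}\quad(k=3,4).
\]
\item $\|\nabla\Phi(x)\|^2>\eps$ whenever $\xi=\chi x/\mu$ satisfies $q_{\rt}(\xi)\le0.9$.
\end{enumerate}
\end{lemma}
\begin{proof}
In this proof, $\mathcal O(\cdot)$ and $o(1)$ refer to $\eps\to0$ and depend only on the fixed quantities. We have $\vartheta=\mathcal O(\sqrt\eps)$, $h=\mathcal O(\log(1/\eps))$ and $h\to\infty$. We may thus assume $h>h_0$.

By Lemma~\ref{pieces}, for $k\le4$,
\[
\|\nabla^k\Xi_j\|\lesssim B\sum_{\ell<h_0}2^\ell s_\ell^{1-k}.
\]
This is $\mathcal O(1)$ for $k\le2$. For $k=3,4$ it is $\lesssim B$, by \eqref{scales}. Together with Lemma~\ref{pieces} and $\sigma\vartheta\mu=2A/r_v$, this proves part 2.

For small $\eps$ we have $\vartheta\|\nabla^2\Xi_j\|\le1/2$. Then $f_i$ is $\sigma$-strongly convex in $(y,z)$, and $\|\nabla^2f_i\|\le2\sigma(\frac32+\frac\kappa4)\le L_{f,1}$. Lemma~\ref{pieces} also gives
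\begin{equation}\label{Vb}
\sum_\ell\|\nabla e_{\ell,j}\|=\mathcal O(h^3),\qquad\sum_\ell\|\nabla^2e_{\ell,j}\|=\mathcal O(1).
\end{equation}
Hence $\|\nabla_2F_i\|\le L_{F,0}/2+\mathcal O(\sqrt\eps\,h^3)\le L_{F,0}$.

Next we solve the lower-level problem. Let $X=x/\mu$, let $(Y,Z)$ be the minimizer divided by $\mu$, and let $\omega(X)$ be the corresponding value of $w/\mu$. Write $\Xi=\frac1m\sum_j\Xi_j$ and $e=\sum_{\ell<h_0}e_\ell$. The optimality conditions are
\[
Z=\vartheta\,\partial_z\Xi(\omega,Z),\qquad Y=\hat\kappa X+\vartheta\,\nabla_y\Xi(\omega,Z).
\]
The first gives $|Z|=\mathcal O(\vartheta)<4/9$. In this range $\Xi(\omega,Z)=Ze(\omega)$, so
\[
Z=\vartheta e(\omega),\qquad Y=\hat\kappa X+\vartheta^2e(\omega)\nabla_ye(\omega).
\]
In particular, the minimizer at $x=0$ has norm $o(1)$. Substituting $Z$ into $F$ gives the exact formula
\[
\Phi(x)=-A\,\widetilde V(\omega(X)).
\]
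The function $e$ and its first two derivatives are $\mathcal O(1)$. The map $\omega$ is smooth, and it is $2\kappa$-Lipschitz by the strong convexity and smoothness just proved. The equation for $Y$ and its derivative therefore give
\[
\omega(X)=\chi EX+\mathcal O(\eps),\qquad \omega'(X)=\chi E+\mathcal O(\eps).
\]
By \eqref{restrict} and \eqref{Vb}, uniformly in $x$,
\[
\Phi(x)=-A\big[V(\chi X)+o(1)\big],\qquad\nabla\Phi(x)=-800\sqrt\eps\,\big[\nabla V(\chi X)+o(1)\big].
\]
Lemma~\ref{counter} now gives $\Phi(0)-\inf\Phi\le10\cdot2^hA\le\Delta$, which completes part 1. Under the hypothesis of part 3, it gives $\|\nabla\Phi(x)\|\ge(4-o(1))\sqrt\eps$.
\end{proof}

The variant and $h_0$ determine which family is \emph{charged}:
\[
\text{family 1: X, }h_0=0;\qquad\text{family 2: Y, }h_0=0;\qquad\text{family 3: X, }h_0\ge1;\qquad\text{family 4: Y, }h_0\ge1 .
\]

\begin{lemma}\label{info}
Suppose that the conclusions of Lemma~\ref{embed} hold, and that the instance lies in the class under consideration for every $D$ and all shares. For every $\eps$-accurate algorithm, there are $D$ and shares with the following property. If $m=n$, the expected number of charged evaluations is at least $2^hn/4$. If $m=1$ and the algorithm is synchronous, the expected number of charged calls is at least $2^h/2$.
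\end{lemma}
\begin{proof}
When $m=n$, regard each evaluation as a call. Let $N$ bound the total number of evaluations, and take $D=6250\cdot2^{h+1}m(2N+1)$. Draw the shares independently and uniformly from their unit spheres. Fix the random seed of the algorithm.

\emph{A simulated run.} The simulation keeps a \emph{current} leaf $t$, initially the first, and a set of \emph{revealed} shares. This set contains all shares of the nodes that precede $t$. Evaluations are answered from the \emph{truncated} functions, in which $p_r$ and $\psi_0(q_r)$ are replaced by zero for all nodes $r\ge t$. A charged evaluation by an agent with index $j$ reveals $u_{t,j}$. If more than $m/2$ shares of $t$ are revealed at the end of a call, then $t$ is \emph{finished}. The next leaf becomes current, and all shares of earlier nodes are revealed. Once the last leaf is finished, all shares are revealed and true answers are given.

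\emph{What the answers depend on.} Consider a node $r$ other than the first. Its push, multiplied by $\pi_r$, contains the factor $p_{r^-}$, where $r^-$ is the predecessor of $r$ in post-order. Indeed, if $r$ is internal, then $r^-=r''$. If $r$ is a leaf, consider the lowest right child on the path from $r$ to the root. Its left sibling is $r^-$, so $p_{r^-}$ is a factor of $\pi_r$.

Consequently, truncation removes the pushes of all nodes $r>t$. The only unrevealed share that can occur in the truncated functions with index $j$ is $u_{t,j}$. It occurs only in $e_{0,j}$, which belongs to $F_i$ if $h_0=0$ and to $f_i$ otherwise.
\begin{itemize}
\item In variant X, the share enters through $\langle u_{t,j},x\rangle$. Function values and derivatives in $(y,z)$ depend on the share only through this number.
\item In variant Y, the share enters function values through $\langle u_{t,j},y\rangle$. The pieces do not involve $x$, so $\nabla_1F_i$, $\nabla_1f_i$ and $\nabla_{12}^2f_i$ do not depend on any share.
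\end{itemize}
In all four cases, every simulated answer is therefore determined by the query, the revealed shares, and the inner products of the unrevealed shares with the queried $x$ and $y$.

\emph{Unrevealed shares stay hidden.} Fix a pair $(r,j)$ and condition on all other shares. Restrict to the coordinates of $(r,j)$ all queried $x$ and $y$, and the output, that are chosen before $u_{r,j}$ is revealed. These are at most $2N+1$ vectors, and they are chosen as in Lemma~\ref{proj}. By Markov's inequality, the projection of $u_{r,j}$ onto their span has norm above $1/25$ with probability at most $625(2N+1)/D$. Let $\mathcal E$ be the event that this happens for no pair. A union bound gives $\mathrm{Prob}(\mathcal E)\ge9/10$.

\emph{The simulation is exact on $\mathcal E$.} Consider a query and a node $r\ge t$. Put $\varrho=E^\top\rho_r(w/\mu)$, and let $\varrho_j$ be its part on the coordinates of $(r,j)$. Then $\sum_j\|\varrho_j\|^2\le1$. If $u_{r,j}$ is unrevealed, $\varrho_j$ lies in the span considered above. At most $m/2$ shares of $r$ were revealed before the call. By the Cauchy--Schwarz inequality,
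\[
q_r=\frac1{\sqrt m}\sum_j\langle u_{r,j},\varrho_j\rangle\le\frac1{\sqrt2}+\frac1{25}<0.75 .
\]
So the true and truncated functions agree near the query. By induction over the calls, the true and simulated runs coincide on $\mathcal E$.

\emph{Counting.} If some leaf is unfinished at the end, then no share of the root has been revealed. On $\mathcal E$, the output then satisfies $q_{\rt}(\chi\hat x/\mu)\le1/25$, and the algorithm fails by Lemma~\ref{embed}(3). Averaging over the seed, all $2^h$ leaves are finished, and $\mathcal E$ holds, with probability at least $2/3-1/10>1/2$. Finishing a leaf takes at least one charged call and more than $m/2$ charged evaluations. The stated expectations thus hold on average over the shares, and hence for some fixed choice of shares.
\end{proof}

\subsection{Proof of Theorem~\ref{lower}}
\begin{proof}
Take $m=n$ for part 1 and $m=1$ for part 2. Use variant X for $a\in\{1,3\}$ and variant Y for $a\in\{2,4\}$. Let $L=L_{F,1}$ for $a\le2$ and $L=L_{f,2}r_v$ for $a\ge3$. With a large absolute constant $C$, set
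\[
\mu=\frac{800\,CB\sqrt\eps}{\chi L},\qquad\text{so that}\qquad\frac{BA}{\mu^2}=\frac LC .
\]

For $a\le2$, take $h_0=0$. Then $f_i$ is quadratic, and Lemma~\ref{embed}(2) gives $\|\nabla^2F_i\|\le L_{F,1}$.

For $a\ge3$, Lemma~\ref{embed}(2) gives $\|\nabla^3f_i\|\le L_{f,2}$, with $C$ independent of $h_0$. The series $\sum_\ell2^\ell/s_\ell^2$ converges. We can therefore choose $h_0\ge1$, depending only on $L/L_{F,1}$, such that $\|\nabla^2F_i\|\le L_{F,1}$.

In every case, Lemma~\ref{embed} shows that Assumptions~\ref{A1} and~\ref{A2} hold for small $\eps$. The threshold does not depend on $D$, so it does not depend on the algorithm. By \eqref{scal},
\[
2^h\ge\frac\Delta{20A}\gtrsim\frac{\chi^2L\Delta}{B\eps}\gtrsim\frac{\Lambda_a\Delta}{\sqrt m\,\eps}.
\]
The last step uses $\chi\ge\kappa/4$, with $B=\sqrt m\chi$ in variant X and $B=\sqrt m$ in variant Y. Lemma~\ref{info} completes the proof.
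\end{proof}

\subsection{Proof of Theorem~\ref{holder}}
\begin{proof}
Here hidden constants may depend on the fixed parameters.

\emph{Upper bound.} Let $R'=c'\zeta^{1/(1+\nu)}$ with a small constant $c'$. For small $\eps$ we have $\alpha\le R'\le R$. Run Algorithm~\ref{alg} with $b=\lceil\sqrt n\rceil$ and $M=\lfloor R'/\alpha\rfloor$. Lemma~\ref{tangent} still applies. At each snapshot, put $\hat v=(0,\bar v)$ and also compute
\[
Q=\frac{\nabla^2f(\bar w+R'\hat v)-\nabla^2f(\bar w)}{R'}=\nabla^3f(\bar w)[\hat v]+\mathcal O\big((R')^\nu\big).
\]
The third derivative is symmetric. Taylor's theorem therefore gives, for $\|x-\bar x\|\le R'$,
\[
\nabla^2f(\hat w(x))\hat v=\nabla^2f(\bar w)\hat v+Q(\hat w(x)-\bar w)+\mathcal O\big((R')^{1+\nu}\big).
\]
Since $G_3(x)+G_4(x)=-[\,I\ \ \bar P^\top]\,\nabla^2f(\hat w(x))\hat v$, the snapshot determines $G_3+G_4$ to within $\zeta$ when $c'$ is small. Use this approximation in place of $g_3+g_4$. Then \eqref{err} and \eqref{mean} still hold, and no lower-level evaluation is made between snapshots. The number of snapshots is
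\[
\mathcal O\Big(1+\frac\Delta{\zeta R'}\Big)=\mathcal O\big(\eps^{-\frac{2+\nu}{2+2\nu}}\big)=o(1/\eps).
\]
This proves the lower-level count. The counts for families 1 and 2 follow as in Theorem~\ref{upper}.

\emph{Lower bound.} Use variant Y with $m=h_0=1$ and $\mu=C'\eps^{1/(2+2\nu)}$, where $C'$ is a large constant. Then $A/\mu^2\to0$, so Lemma~\ref{embed} gives Assumptions~\ref{A1} and~\ref{A2}. Interpolating its bounds for $k=3$ and $k=4$ shows that $\nabla^3f_i$ is $\nu$-H\"older with constant
\[
\mathcal O\big(A/\mu^{2+\nu}\big)=\mathcal O\big((C')^{-1-\nu}\big)\le L_{f,3}.
\]
Any algorithm becomes synchronous if each of its evaluations is turned into a call. Lemma~\ref{info} then shows that it needs at least $2^h/2\ge\Delta/(40A)=\Omega(\eps^{-(2+\nu)/(2+2\nu)})$ lower-level evaluations in expectation.

Finally, the hard instances for families 1 and 2 have quadratic $f_i$. Their lower bounds therefore hold in the restricted class as well.
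\end{proof}

\end{document}
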